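# Exact distribution-free regression rates for SVMs using Gaussian and other radial kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Support vector machines (SVMs) with a tuned Gaussian kernel are essentially minimax optimal over Besov classes when the inputs have a bounded density. We determine their performance when nothing is assumed about the input distribution. For least squares and quantile regression, and for every scale mixture of Gaussian kernels with polynomially bounded parameters, we give an explicit formula for the worst-case error, exact up to logarithmic factors. The lower bound holds for one fixed distribution and all these kernels simultaneously, so it applies to every data-dependent choice of the kernel. For targets in $B^\alpha_{p,\infty}$ with $2\le p<\infty$ and $\alpha>d/p$, it follows that optimally tuned sums of $m$ Gaussian kernels learn as if the smoothness were $\alpha(1-(d/(\alpha p))^m)$. Thus no fixed number of widths is minimax optimal, and about $\log\log n/\log(\alpha p/d)$ widths are necessary and sufficient. A tuned Matérn kernel of Sobolev order $\beta$ is optimal if and only if $\alpha\le\beta\le\alpha p/2$.

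**AMS subject classifications:** Primary 62G08; secondary 62G05, 68Q32.
**Keywords:** least squares regression, quantile estimation, support vector machines, multiple kernel learning, lower bounds.

## 1 Introduction

Let $D=((x_1,y_1),\dots,(x_n,y_n))$ be an i.i.d. sample from an unknown distribution $\mathrm P$ on $X\times Y$, where $X\subset\mathbb R^d$. We wish to estimate a target $f^*$, either the conditional mean or a conditional quantile, with a small squared error in $L_2(\mathrm P_X)$. For this purpose an SVM minimizes
$$\lambda\|f\|_H^2+\mathcal R_{L,\mathrm D}(f),\qquad \mathcal R_{L,\mathrm D}(f):=\frac1n\sum_{i=1}^nL(y_i,f(x_i)),\tag{1}$$
over a reproducing kernel Hilbert space (RKHS) $H$. The most common kernel is the Gaussian $k_\gamma(x,x')=\exp(-|x-x'|^2/\gamma^2)$, with $\lambda$ and $\gamma$ selected from the data.

Eberts and Steinwart [5] justified this choice. They showed that if $\mathrm P_X$ has a bounded density and $f^*$ has Besov smoothness $\alpha$, a training/validation approach comes arbitrarily close to the minimax rate [16]
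$$n^{-\frac{2\alpha}{2\alpha+d}}.\tag{2}$$
They concluded that combining several Gaussian kernels cannot significantly improve the rates. For nearly uniform inputs, all sufficiently smooth Sobolev kernels attain (2) as well [6, 15, 20]. In this theory the choice of the kernel therefore hardly matters.

However, $\mathrm P_X$ is unknown and may be concentrated very unevenly. The known extensions of [5] to such marginals use a stronger notion of smoothness, such as Hölder smoothness or a modulus of smoothness measured in $L_2(\mathrm P_X)$, see [7]. The statistical problem does not call for this, since the entropy of a Besov ball of continuous functions has the same order in the supremum norm as in $L_2$, cf. [1]. This leaves open whether the density assumption reflects a real weakness of the Gaussian kernel and, if so, which kernels are free of it.

Our first goal is to compute the distribution-free error of SVMs for all scale mixtures of Gaussian kernels. Up to logarithmic factors, it turns out to be a simple functional of the spectral density of the kernel. Our second goal is to optimize this functional over the usual families. For sums of $m$ Gaussian kernels the result is (2) with $\alpha$ replaced by
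$$\alpha_m:=\alpha(1-q^m),\qquad q:=\frac d{\alpha p}\in(0,1).\tag{3}$$
Hence the standard Gaussian SVM loses a power of $n$ however it is tuned, and every additional width recovers a power of $n$.

We use the following assumptions throughout. The set $X$ is the Euclidean unit ball, $Y=[-1,1]$, and $\widehat f$ denotes $f$ clipped at $\pm1$. The loss is either $L(y,t)=(y-t)^2$ or the pinball loss $L(y,t)=(y-t)(\tau-\mathbf 1_{\{y<t\}})$ with $\tau\in(0,1)$. We write $\mathcal R_{L,\mathrm P}$ for the risk and $\mathcal R^*_{L,\mathrm P}$ for the Bayes risk.

We fix $2\le p<\infty$ and $\alpha>d/p$. The class $\mathcal P$ consists of all $\mathrm P$, with *arbitrary* marginal, whose target $f^*:X\to Y$ is the restriction of a continuous function from the unit ball of $B^\alpha_{p,\infty}(\mathbb R^d)$. For the pinball loss we also fix $0<c_0\le\min\{\tau,1-\tau\}/2$. We then require $\mathrm P(\cdot|x)$ to have a density that is at most $1/c_0$ everywhere and at least $c_0$ within distance $c_0$ of $f^*(x)$. For both losses, integrating the derivative of the conditional risk gives
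$$c\|\widehat f-f^*\|^2_{L_2(\mathrm P_X)}\le\mathcal R_{L,\mathrm P}(\widehat f)-\mathcal R^*_{L,\mathrm P}\le\mathcal R_{L,\mathrm P}(f)-\mathcal R^*_{L,\mathrm P}\le C\|f-f^*\|^2_{L_2(\mathrm P_X)}.\tag{4}$$
We write $\ell:=\log n$ and always assume that $n$ is sufficiently large. This threshold and the constants $c,C>0$ depend only on fixed parameters such as $d,\alpha,p,\tau,c_0$ and the number $b$ below.

Section 2 introduces the functional and relates it to approximation and capacity. Section 3 contains the matching upper and lower bounds, and Section 4 applies them to Gaussian and Matérn kernels. All proofs are given in Section 5.

## 2 Estimates on the approximation error and the capacity

For a finite measure $\nu\ne0$ on $(0,\infty)$ we consider the kernel $k_\nu:=\int k_\gamma\,d\nu(\gamma)$. By Schoenberg's theorem [11], these are, up to an additive constant, all continuous radial kernels that are positive definite in every dimension. The spectral density of $k_\nu$ is the decreasing function
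$$s(t):=\int(\pi\gamma^2)^{d/2}e^{-\gamma^2t^2/4}\,d\nu(\gamma),\qquad t>0.$$
Its RKHS $H_\nu$ over $\mathbb R^d$ consists of the real functions
$$f(x)=(2\pi)^{-d}\int F(\omega)e^{\mathrm i\omega\cdot x}d\omega\quad\text{with}\quad\|f\|_{H_\nu}^2=(2\pi)^{-d}\int\frac{|F(\omega)|^2}{s(|\omega|)}\,d\omega<\infty.\tag{5}$$
We absorb $\lambda$ into $\nu$ and put
$$f_{\mathrm D,\nu}:=\arg\min_{f\in H_\nu}\|f\|^2_{H_\nu}+\mathcal R_{L,\mathrm D}(f),\qquad\operatorname{err}(\nu):=\|\widehat f_{\mathrm D,\nu}-f^*\|^2_{L_2(\mathrm P_X)}.$$
The usual Gaussian SVM corresponds to a point mass of size $1/\lambda$ at $\gamma$.

**Definition 2.1.** *Fix an arbitrary $b\ge1$. Let $\mathcal M_n$ be the set of all $\nu$ with $\nu((0,\infty))\le n^b$ and $\nu((0,n^{-b}))\le1$. We define*
$$A(\nu):=\sup_{t\ge1}\,t^{-2\alpha}\min\big\{s(t)^{-1},\,s(t)^{-2/p},\,t^{2d/p}\big\},\qquad V_n(\nu):=\sup_{t\ge1}\frac{t^d\min\{1,s(t)\}}n,$$
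*and $E_n(\nu):=\min\{1,A(\nu)+V_n(\nu)\}$.*

Taking $t=n^{1/(2\alpha+d)}$ and distinguishing $s(t)\ge1$ from $s(t)<1$, we find
$$E_n(\nu)\ge n^{-\frac{2\alpha}{2\alpha+d}}.\tag{6}$$

The definition is motivated by the equivalent kernel heuristic of [12, 13], on which the proofs do not rely. It says that where $\mathrm P_X$ has density $G$, the SVM passes the frequency $t$ if $Gs(t)>1$ and suppresses it otherwise. Then $A$ is the largest part of the target that some marginal can suppress, and $V_n$ is the largest amount of noise that some marginal can let through.

The next theorem bounds the approximation error. It uses the supremum norm and therefore applies to every marginal.

**Theorem 2.2.** *For all $\mathrm P\in\mathcal P$ and all $\nu$ there is an $f_0\in H_\nu$ with $\|f_0\|_\infty\le C$ and*
$$\|f_0\|_{H_\nu}^2+\sup_X|f_0-f^*|^2\le C\ell^2A(\nu)+C/n.$$

The second theorem shows that $H_\nu$ is small outside a subspace of dimension about $nV_n(\nu)$.

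**Theorem 2.3.** *Let $\nu\in\mathcal M_n$ and $N:=C\ell^d(1+nV_n(\nu))$. There is a subspace $U\subset H_\nu$ with $\dim U\le N$ such that $|v(x)|^2\le N\|v\|^2_{H_\nu}$ for all $v\in U^\perp$ and $x\in X$.*

## 3 Learning rates for SVMs using radial kernels

The two estimates lead to the following oracle inequality.

**Theorem 3.1.** *For all $\mathrm P\in\mathcal P$, $\nu\in\mathcal M_n$ and $\rho\ge1$ we have, with probability at least $1-e^{-\rho}$,*
$$\operatorname{err}(\nu)\le C\ell^{d+2}E_n(\nu)+C\rho/n.$$

Our main result shows that this bound is sharp for every kernel, and that a single distribution is least favorable for all of them.

**Theorem 3.2.** *There is a distribution $\mathrm P^\circ\in\mathcal P$, independent of $n$ and $b$, whose marginal has a density proportional to*
$$|x|^{-d}\,\big(\log(e/|x|)\big)^{-2}\,e^{-1/(1-|x|)},\tag{7}$$
*such that, with probability at least $1-n^{-2}$,*
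$$\operatorname{err}(\nu)\ge\ell^{-C}E_n(\nu)\qquad\text{for all }\nu\in\mathcal M_n\text{ simultaneously}.$$
*The target of $\mathrm P^\circ$ even belongs to $B^\alpha_{p,1}(\mathbb R^d)$.*

Since the bound is simultaneous, it covers cross-validation, likelihood maximization and kernel learning, as well as an oracle that knows both $D$ and $f^*$.

For sets $\mathcal K_n\subset\mathcal M_n$, we call $\varepsilon_n$ an *exact rate* if $\inf_{\mathcal K_n}E_n$ lies between $\ell^{-C}\varepsilon_n$ and $\ell^C\varepsilon_n$. In that case, modulo logarithmic factors, a deterministic choice from $\mathcal K_n$ achieves $\varepsilon_n$ on all of $\mathcal P$, and no data-dependent choice does better on $\mathrm P^\circ$.

Exact rates are attained without knowing $\alpha$ and $p$ by the training/validation approach, called TV-SVM in [5]. It trains every candidate on the first $n':=\lfloor n/2\rfloor+1$ observations and returns the clipped decision function with the smallest empirical risk on the others.

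**Corollary 3.3.** *Let $\mathcal K_n\subset\mathcal M_{n'}$ have at most $n^b$ elements, and let $E:=\min_{\mathcal K_n}E_n$. For each $\mathrm P\in\mathcal P$ the error of the TV-SVM is at most $C\ell^{d+2}E$, and for $\mathrm P^\circ$ it is at least $\ell^{-C}E$. Each statement holds with probability at least $1-4n^{-2}$.*

Let us compare these results with earlier ones. The lower bounds in [6, 15] are minimax bounds. They hold for all estimators and so cannot show that one kernel is worse than another on a given class. Two-sided learning curves, such as those in [9], concern the least squares loss with a fixed kernel and marginal, under assumptions on the associated integral operator. Analyses of multiple kernel learning such as [17, 21] give upper bounds, in part matched by minimax bounds. We are not aware of an earlier two-sided bound that is explicit in the kernel and uniform over an infinite-dimensional family of kernels.

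## 4 Learning rates for Gaussian and Matérn kernels

A measure $\nu$ consisting of at most $m$ atoms corresponds to a positive combination of at most $m$ Gaussian kernels. We then say that $\nu$ has *$m$ widths*. Recall $\alpha_m$ and $q$ from (3).

**Theorem 4.1.** *Let $b\ge2+1/(1-q)$ and $m\ge1$, where $m$ may depend on $n$. The measures in $\mathcal M_n$ with $m$ widths have the exact rate*
$$n^{-\frac{2\alpha_m}{2\alpha_m+d}}.$$
*It is attained with weights and widths that are powers of two in $[n^{-b},n^b]$.*

For $m=O(\log\log n)$ there are fewer than $n$ such candidates, so the TV-SVM achieves this rate by Corollary 3.3. The exponent differs from that in (2) by a quantity of order $q^m$, which gives the following consequence.

**Corollary 4.2.** *In Theorem 4.1, the minimax rate (2) is achieved modulo logarithmic factors if and only if*
$$m\ge\frac{\log\log n-\log\log\log n}{\log(\alpha p/d)}-O(1).$$

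The set $\mathcal M_n$ excludes exponentially small regularization parameters, which have been proposed for Gaussian kernels of fixed width [10]. The next theorem shows that they do not help.

**Theorem 4.3.** *Fix $m\ge1$. For every large $n$ there is a $\mathrm P\in\mathcal P$ such that, with probability at least $1-n^{-2}$,*
$$\operatorname{err}(\nu)\ge\ell^{-C}n^{-\frac{2\alpha_m}{2\alpha_m+d}}$$
*for all $\nu$ with $m$ widths, without any restriction on the weights and widths.*

Finally, the Matérn kernel of Sobolev order $\beta>d/2$, with width $\gamma$ and regularization parameter $\lambda$, is given by $s(t)=\lambda^{-1}\gamma^d(1+\gamma^2t^2)^{-\beta}$.

**Theorem 4.4.** *Fix $b'\ge2\beta/d$. The Matérn kernels of order $\beta$ with $\lambda,\gamma\ge n^{-b'}$ belong to $\mathcal M_n$ for some $b$. They have the exact rate $n^{-2\bar\alpha/(2\bar\alpha+d)}$, where*
$$\bar\alpha:=\min\Big\{\alpha,\ \beta,\ \frac{\alpha-d/p}{1-d/(2\beta)}\Big\}.$$
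*This equals the minimax rate if and only if $\alpha\le\beta\le\alpha p/2$.*

**Example 4.5.** Let $p=2$ and $\alpha=(d+1)/2$. Then the target of $\mathrm P^\circ$ lies in $W_2^\alpha$, the RKHS of the Laplace kernel $e^{-|x-x'|}$. That kernel learns with rate $n^{-(d+1)/(2d+1)}$, which is faster than $n^{-1/2}$ in every dimension. The best Gaussian kernel learns with rate $n^{-1/(d+1)}$.

We close by relating these rates to the literature. Since $B^\alpha_{p,\infty}$ embeds into the Hölder–Zygmund space of order $\alpha_1=\alpha-d/p$, the least squares upper bound for $m=1$ also follows from [7]. Theorems 4.1 and 4.3 show that a single Gaussian kernel gains nothing beyond this embedding. Consequently, the optimality results for Besov and Sobolev targets in [5, 10] cannot hold without some restriction on the marginal. For recent upper bounds on manifolds, see [8].

The conclusion of [5] on multi-kernel methods is correct for bounded densities, but fails for general marginals. Similarly, the optimality of all orders $\beta\ge\alpha$ for nearly uniform inputs [6, 15, 20] does not persist: for $p=2$, only $\beta=\alpha$ remains optimal. These effects differ from the suboptimality of linear estimators for $p<2$ in [4], because here the least squares SVM with $\beta=\alpha$ is optimal.

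## 5 Proofs

We call a quantity *negligible* if it is $O(n^{-k})$ for every $k$, uniformly in all variables under consideration. For $\nu\in\mathcal M_n$ and $t\ge1$ we have
$$\int_{(0,1/t]}\gamma^d\,d\nu\le s(t),\qquad\nu((0,1/t])\le1+C\ell\sup_{u\ge t}u^ds(u).\tag{8}$$
The first inequality holds because $\pi^{d/2}e^{-1/4}\ge1$. It gives $\nu((1/(2u),1/u])\le(2u)^ds(u)$, and summing over $u=2^jt\le n^b$ gives the second.

### 5.1 Proofs of Section 2

**Proof of Theorem 2.2.** After multiplication by a smooth cut-off, we may assume that $f^*$ is supported in $2X$. Its norms in $B^\alpha_{p,\infty}$ and $B^\alpha_{2,\infty}$ are then at most $C$.

Let $K$ be a real, even Schwartz function whose Fourier transform equals $1$ for $|\omega|\le1/2$ and $0$ for $|\omega|\ge1$. Put $K_j:=2^{jd}K(2^j\cdot)$, $g_0:=K_0*f^*$ and $g_j:=(K_j-K_{j-1})*f^*$. With $t:=2^{j+1}$, the Littlewood–Paley description of Besov spaces [18] gives
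$$\|g_j\|_2+\|g_j\|_p\le Ct^{-\alpha},\qquad\|g_j\|_\infty\le Ct^{d/p-\alpha},\qquad f^*=\sum_{j\ge0}g_j.$$

For $a\ge0$ let $h_j:=g_j\mathbf 1_{\{|g_j|>a\}}$ and $\tilde g_j:=K_{j+1}*h_j$. Since $K_{j+1}*g_j=g_j$ and $\tilde g_j$ has spectrum in $\{|\omega|\le t\}$, (5) yields
$$\|\tilde g_j-g_j\|_\infty^2+\|\tilde g_j\|^2_{H_\nu}\le C\big(a^2+\|h_j\|_2^2/s(t)\big).$$
We consider three thresholds.

- For $a=0$ the right side is at most $Ct^{-2\alpha}/s(t)$.
- For $a=t^{-\alpha}s(t)^{-1/p}$ it is at most $Ct^{-2\alpha}s(t)^{-2/p}$, because $\|h_j\|_2^2\le a^{2-p}\|g_j\|_p^p$.
- For $a=\|g_j\|_\infty$ it is at most $Ct^{2d/p-2\alpha}$.

The best of them gives the bound $CA(\nu)$. Let $f_0:=\sum_{j\le J}\tilde g_j$, where $J\le C\ell$ is so large that $\sum_{j>J}\|g_j\|_\infty\le1/n$. The triangle inequality gives the asserted estimate, and $\|f_0\|_\infty\le C\sum_j\|g_j\|_\infty\le C$. □

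**Proof of Theorem 2.3.** Let $T:=(1+nV_n(\nu))^{1/d}$. The definition of $V_n$ gives $s(t)\le(T/t)^d$ for $t\ge T$. To the integral of $s(|\omega|)$ over $|\omega|>n^{b+1}$, the widths below $n^{-b}$ contribute at most $(2\pi)^d$ and the others a negligible amount. Hence
$$\int_{|\omega|>T}s(|\omega|)\,d\omega\le C\ell T^d.$$

Choose an integer $R\le C(T+\ell)$ with $T^R/R!\le n^{-b}$. Let $U^\perp$ consist of those $v$ whose transform $F$ in (5) annihilates all polynomials of degree less than $R$ on $\{|\omega|\le T\}$. Then $\dim U\le CR^d$. For $v\in U^\perp$ and $x\in X$ we may subtract from $e^{\mathrm i\omega\cdot x}$ its Taylor polynomial on $\{|\omega|\le T\}$. The Cauchy–Schwarz inequality then gives
$$|v(x)|^2\le\|v\|^2_{H_\nu}\big((T^R/R!)^2n^b+C\ell T^d\big).\qquad\square$$

### 5.2 Proofs related to the upper bound

**Proof of Theorem 3.1.** Let $\mathcal H_r$ be the set of all $L\circ\widehat f-L\circ f^*$ with $\|f\|^2_{H_\nu}+\mathcal R_{L,\mathrm P}(\widehat f)-\mathcal R^*_{L,\mathrm P}\le r$. Its elements are bounded by $4$. By (4) and Lipschitz continuity, their second moments are at most $C$ times their means.

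In this situation [14, Theorem 7.20] gives the following. Suppose that the expected Rademacher average $\mathrm{Rad}(r)$ of $\mathcal H_r$ is at most $\varphi(r)$, where $\varphi(4r)\le2\varphi(r)$. Let $f_0\in H_\nu$ be bounded by $C$, and let $r>30\varphi(r)$ for all $r\ge r_0$. Then, with probability at least $1-e^{-\rho}$, the excess risk of $\widehat f_{\mathrm D,\nu}$ is at most
$$C\big(\|f_0\|^2_{H_\nu}+\mathcal R_{L,\mathrm P}(f_0)-\mathcal R^*_{L,\mathrm P}+r_0+\rho/n\big).$$

To find $\varphi$, we write $f=u+v$ according to Theorem 2.3 and use standard tools from [19]. For independent standard normal $\eta_i$, the expected supremum of $n^{-1/2}\sum_i\eta_iv(x_i)$ over $\{v\in U^\perp:\|v\|^2_{H_\nu}\le r\}$ is at most $\sqrt{Nr}$. By Sudakov's inequality, this ball has a $\delta$-net in $L_2(\mathrm D)$ of log-cardinality at most $CNr/\delta^2$. For each net point $v'$, the clipped functions $u+v'$, $u\in U$, form a class of pseudo-dimension at most $N$. Therefore the covering numbers satisfy
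$$\log\mathcal N(\mathcal H_r,L_2(\mathrm D),\delta)\le CN\big(\log(C/\delta)+r/\delta^2\big),\qquad0<\delta\le4.$$

Symmetrization and contraction give $\mathbb E\sup_{h\in\mathcal H_r}\|h\|^2_{L_2(\mathrm D)}\le C(r+\mathrm{Rad}(r))$. Dudley's integral, truncated at $\delta=1/n$, now yields
$$\mathrm{Rad}(r)\le C/n+C\ell\sqrt{N/n}\,\sqrt{r+\mathrm{Rad}(r)}.$$
We can thus take $\varphi(r)=C\ell\sqrt{Nr/n}+C\ell^2N/n$ and $r_0=C\ell^2N/n$. The assertion follows from Theorem 2.2, (4), (6) and $\operatorname{err}(\nu)\le4$. □

**Proof of Corollary 3.3.** By [14, Theorem 7.2], with probability at least $1-n^{-2}$ the selected function has excess risk at most six times that of the best candidate plus $C\ell/n$. Apply (4) and Theorem 3.1 to a minimizer of $E_n$, noting that $E_n\le E_{n'}\le2E_n$. The lower bound is Theorem 3.2 for the training set. □

### 5.3 Proofs related to the lower bound

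In all lower bounds we use $y_i=f^*(x_i)+\xi_i$, where $|f^*|\le1/2$ and $\xi_i$ is independent of $x_i$ and uniform on $[-\tau/2,(1-\tau)/2]$. For the least squares loss we take $\tau=1/2$ and $\zeta_i:=\xi_i$. For the pinball loss we put $\zeta_i:=(\tau-\mathbf 1_{\{\xi_i<0\}})/2$. The $\zeta_i$ are i.i.d., bounded, centered and non-degenerate, and $-2\zeta_i$ is a subgradient of $L(y_i,\cdot)$ at $f^*(x_i)$.

Write $f:=f_{\mathrm D,\nu}$. The first order condition reads
$$f=\frac1n\sum_{i=1}^nc_i\,k_\nu(\cdot,x_i),\tag{9}$$
where $-2c_i$ is a subgradient of $L(y_i,\cdot)$ at $f(x_i)$. Since the objective is at most $1$ at the zero function, we have $\sum_i|c_i|\le n$ for both losses. In particular $|f|\le n^b$ for $\nu\in\mathcal M_n$. Moreover,
$$|f(x_i)-f^*(x_i)|\le\Delta\quad\Longrightarrow\quad|c_i-\zeta_i|\le e_i(\Delta):=\Delta+\mathbf 1_{\{|\xi_i|\le\Delta\}}.\tag{10}$$

**Lemma 5.1.** *For any marginal, with probability at least $1-n^{-3}$, all closed balls $B$, including single points, and all $\Delta\ge0$ satisfy*
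$$\tfrac12n\mathrm P_X(B)-C\ell\le\#\{i:x_i\in B\}\le2n\mathrm P_X(B)+C\ell,\tag{11}$$
$$\sum_{x_i\in B}e_i(\Delta)\le C\big(\Delta n\mathrm P_X(B)+(1+\Delta)\ell\big),\qquad\Big|\sum_{x_i\in B}\zeta_i\Big|\le C\big(\sqrt{\ell n\mathrm P_X(B)}+\ell\big).\tag{12}$$

**Proof.** The relative Vapnik–Chervonenkis inequalities [2, Theorem 5.1] give bounds of the form (11) for any fixed VC class. We apply them to the balls and to the sets $\{x\in B,|\xi|\le\Delta\}$, which have probability at most $4\Delta\mathrm P_X(B)$. For the last bound, condition on the inputs and apply Hoeffding's inequality to the at most $(n+1)^{d+1}$ subsets cut out by balls. □

We now construct $\mathrm P^\circ$. For $j\ge0$, let $B_j$ be a ball of radius $2^{-j-4}$ whose center has norm $2^{-j-2}$. For $j<0$, let $B_j$ be a ball of radius $cj^{-2}$ in the shell $|j|+1<1/(1-|x|)<|j|+2$. These balls are disjoint. On $B_j$, the density (7) is within constant factors of
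$$G_j:=2^{jd}(1+j)^{-2}\quad(j\ge0),\qquad G_j:=e^{-|j|}\quad(j<0).$$

In $B_j$ choose disjoint axis-parallel cubes $Q_{j,k}$, $k\ge0$, whose side $r_{j,k}$ is $c(1+k)^{-2}$ times the radius of $B_j$. Let $\chi_{j,k}$ be rescaled copies of a fixed smooth cut-off, supported in $Q_{j,k}$ and equal to $1$ on the concentric cube $Q'_{j,k}$ of half the side. Denoting the first coordinate of $x$ by $x^{(1)}$, we define
$$f^*(x):=c\sum_{j\in\mathbb Z}\ \sum_{k\ge1:\ 2^kr_{j,k}\ge1}\frac{2^{-k\alpha}r_{j,k}^{-d/p}}{(1+|j|)^2k^2}\,\chi_{j,k}(x)\cos(2^kx^{(1)}).$$
If a wave of frequency $t$ is cut off at scale $r\ge1/t$, its $R$-th difference with step $h$ has $L_p$-norm at most $Cr^{d/p}\min\{1,t|h|\}^R$. Taking $R>\alpha$, we see that
$$\text{its norm in }B^\alpha_{p,1}\text{ is at most }Ct^\alpha r^{d/p}.\tag{13}$$
Hence the series converges in $B^\alpha_{p,1}$ and uniformly. For small $c$ we obtain $|f^*|\le1/2$ and $\mathrm P^\circ\in\mathcal P$.

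**Lemma 5.2.** *Fix $C_0$. Let $1/n\le G\le n^{C_0}$, and let $t$ be a power of two with $\ell^5\max\{1,G^{1/d}\}\le t\le n^{C_0+1}$. For some $j$ with $|j|\le C\ell$, the cubes $Q:=Q'_{j,0}$ and $Q':=Q'_{j,\log_2t}$ have volume at least $\ell^{-5d}\min\{1,1/G\}$, and the density lies in $[cG,CG]$ on both. Moreover, $f^*=0$ on $Q$, and $f^*(x)=a\cos(tx^{(1)})$ on $Q'$ with*
$$\ell^{-5}t^{-\alpha}\max\{1,G\}^{1/p}\le a\le1/2.$$

**Proof.** Consecutive $G_j$ have bounded ratios, so $G_j\asymp G$ for some $|j|\le C\ell$. For $k\le C\ell$, the number $r_{j,k}^d$ lies between $c\ell^{-4d}$ and $C$ times $\min\{1,1/G\}$. All assertions now follow from the definition of $f^*$. □

Given $h>0$, we split (9) as $f=u+v$, where $u$ collects the widths $\gamma>h$ and $v$ the widths $\gamma\le h$. Cauchy's estimates along complex lines give the following fact.

**(T)** If an entire function is bounded by $n^C$ on the complex ball of radius $\sqrt d\,h$ around $z\in\mathbb R^d$, then its Taylor polynomial of degree $\lfloor\ell^2\rfloor$ has negligible error on the cube of side $h$ centered at $z$.

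For $\nu\in\mathcal M_n$ this applies to $u$, because $|u(x+\mathrm iy)|\le n^be^{|y|^2/h^2}$.

The next lemma is the key step. It turns a bound that holds outside a small set, which is all that the clipped error provides, into a bound at every point and hence at the sample points.

**Lemma 5.3.** *Assume (12), and let $\nu\in\mathcal M_n$ and $1/n\le a\le1$. Let $I$ be a cube of side at least $h$, and let $I^+$ be $I$ enlarged by $\ell^3h$ in every direction. Suppose that on $I^+$ the density is at most $CG$ and $|f^*|\le a$. Put*
$$\eta:=G\int_{(0,h]}\gamma^d\,d\nu,\qquad w:=\nu((0,h])/n.$$
*Assume that*
$$\eta\le\ell^{-1},\qquad w\le a\ell^{-2},\qquad\eta w\le a^2\ell^{-2},\qquad\operatorname{vol}\{x\in I^+:|f(x)|>2a\}\le\ell^{-5d}h^d.$$
*Then $|f|\le6a$ and $|v|\le a/10$ on $I$.*

**Proof.** For $0\le k\le\lfloor\ell^2\rfloor$, let $I_k$ be $I$ enlarged by $k\ell h$, and let $M_k:=\sup_{I_k}|f|$. Fix $k<\lfloor\ell^2\rfloor$ and $x\in I_k$, and put $\Delta:=M_{k+1}+a$. We insert
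$$k_\gamma(x,x_i)=\int_0^\infty\mathbf 1_{\{|x-x_i|\le\gamma r\}}\,2re^{-r^2}\,dr$$
into $v(x)$. The range $r>\ell$ contributes a negligible amount. For $r\le\ell$ and $\gamma\le h$, the ball $B(x,\gamma r)$ lies in $I_{k+1}$, so (10) and (12) give
$$\frac1n\Big|\sum_{x_i\in B(x,\gamma r)}c_i\Big|\le C\Big(\Delta G(\gamma r)^d+\frac{(1+\Delta)\ell}n+\sqrt{\frac{\ell G(\gamma r)^d}n}\Big).$$
We integrate over $r$ and $\gamma$, using the Cauchy–Schwarz inequality for the last term. Up to a negligible term, $|v(x)|$ is then at most $C(\Delta\eta+(1+\Delta)\ell w+\sqrt{\ell\eta w})$. By our assumptions,
$$\sup_{I_k}|v|\le(M_{k+1}+a)/100.\tag{14}$$

Now take any cube of side $h$ in $I_k$, and let $\Pi$ be the polynomial that (T) provides for $u$ on it. By Markov's inequality [3, Chapter 4], each partial derivative of $\Pi$ is at most $2\ell^4h^{-1}\max|\Pi|$ on this cube. So $|\Pi|\ge\frac12\max|\Pi|$ on a subset of volume at least $(h/(4d\ell^4))^d>\ell^{-5d}h^d$. This subset contains a point with $|f|\le2a$.

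It follows that $M_k\le4a+3\sup_{I_k}|v|$ up to a negligible term. With (14) we get $M_k\le5a+M_{k+1}/10$. Iterating from $M_{\lfloor\ell^2\rfloor}\le n^b$ gives $M_0\le M_1\le6a$, and (14) completes the proof. □

To detect the noise in $f$, we test against Gabor functions. For a cube $Q'_{j,0}$ and a power of two $t$, let $\sigma:=\ell^4/t$ and $N:=nG_j\sigma^d$. Fix a maximal grid of $M$ cubes of side $4\ell\sigma$ inside $Q'_{j,0}$, which we call *blocks*. For a block with center $z$ let
$$\Phi(x):=\mathrm it(x-z)^{(1)}-|x-z|^2/\sigma^2,\qquad Z(\theta):=\sum_{x_i\in B(z,\ell\sigma)}\zeta_ie^{\theta\Phi(x_i)}.$$
We call the block *noisy* if every point in the closed convex hull of $\{Z(\theta):1-\ell^{-6}\le\theta\le1\}$ has modulus at least $c\sqrt N$.

**Lemma 5.4.** *With probability at least $1-2n^{-3}$, at least $cM$ blocks are noisy for each pair $(j,t)$ with $|j|\le\ell^2$, $1\le t\le n^{b+1}$ and $M,N\ge\ell^2$.*

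**Proof.** Condition on inputs satisfying (11). Counting the points in $B(z,\sigma)$ gives $\mathbb E|Z(1)|^2\ge cN$. We also have $\mathbb E|Z(1)|^4\le C(\mathbb E|Z(1)|^2)^2$. By the Paley–Zygmund inequality, $|Z(1)|\ge2c\sqrt N$ with probability bounded away from zero, if $c$ is small.

On $B(z,\ell\sigma)$ we have $|\Phi|\le2\ell^5$, and (11) gives $\sum_{x_i\in B(z,\ell\sigma)}e^{-|x_i-z|^2/\sigma^2}\le CN$. Thus $\mathbb E|Z'(\theta)|^2\le C\ell^{10}N$, and integrating over $\theta$ yields
$$\mathbb E\sup_\theta|Z(\theta)-Z(1)|\le C\sqrt N/\ell.$$
So each block is noisy with probability bounded away from zero. The blocks are conditionally independent. Chernoff's bound gives a failure probability of at most $e^{-cM}$ for each of the $O(\ell^3)$ pairs. □

**Proof of Theorem 3.2.** We work on the events of Lemmas 5.1 and 5.4, which do not depend on $\nu$. Fix $\nu\in\mathcal M_n$ and let
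$$\varepsilon:=\max\big\{\operatorname{err}(\nu),\,n^{-\frac{4\alpha+d}{4\alpha+2d}}\big\}.$$
The exponent lies strictly between $2\alpha/(2\alpha+d)$ and $1$. By (6), it therefore suffices to prove $E_n(\nu)\le\ell^C\varepsilon$. We may assume $\varepsilon\le\ell^{-80d}$, and we put $\varepsilon_1:=\ell^{40d}\varepsilon\le\ell^{-40d}$.

*Step 1: $V_n(\nu)\le2^d\varepsilon_1$.* Suppose not. Since $s$ decreases, some power of two $t\ge1$ satisfies $t^d\min\{1,s(t)\}\ge n\varepsilon_1$. For $t>n^{b+1}$ we have $t^ds(t)\le C$, so there is a largest such $t$, and it is at most $n^{b+1}$. For this $t$ let $G:=t^d/(n\varepsilon_1)$. Then
$$G\ge1,\qquad Gs(t)\ge1,\qquad s(t')\le2^dn\varepsilon_1(t')^{-d}\quad\text{for all }t'\ge2t.$$
Take the cube $Q$ that Lemma 5.2 provides for $G$, and its blocks for the frequency $t$. Their parameters satisfy $M\ge c\ell^{-10d}n\varepsilon_1$ and $N\asymp\ell^{4d}/\varepsilon_1$, so Lemma 5.4 applies.

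Let $h:=\ell^{-12}/t$ and $a:=\ell^{-3d-1}\sqrt{\varepsilon_1}$. By (8), we have $\eta\le2^d\ell^{-12d}$ and $w\le C\ell\varepsilon_1$. Hence the first three conditions of Lemma 5.3 hold. Since $f^*=0$ on $Q$, the set $\{x\in Q:|f|>2a\}$ has volume at most $C\varepsilon/(Ga^2)$. The number of blocks in which it has volume above $\ell^{-5d}h^d$ is thus at most
$$C\ell^{5d}\varepsilon/(Ga^2h^d)=C\ell^{2-17d}n\varepsilon_1=o(M).$$
So Lemma 5.3 applies to the central cube of side $2\ell\sigma$ of some noisy block. For its center $z$ we obtain $|f|\le6a$ on $B(z,\ell\sigma)$. Consequently,
$$\Big|\int_{\mathbb R^d}fe^\Phi dx\Big|\le Ca\sigma^d.\tag{15}$$

On the other hand, with $\theta_\gamma:=\sigma^2/(\sigma^2+\gamma^2)$, a Gaussian integration gives
$$\int k_\gamma(x,x_i)e^{\Phi(x)}dx=\psi(\gamma)e^{\theta_\gamma\Phi(x_i)},\qquad\psi(\gamma):=(\pi\theta_\gamma\gamma^2)^{d/2}e^{-\theta_\gamma\gamma^2t^2/4}.$$
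For $\gamma>\ell/t$ we have $\ell^2/(2t^2)\le\theta_\gamma\gamma^2\le\sigma^2$. These widths therefore contribute negligibly to $\int fe^\Phi dx$, as they do to $s(t)$. For $\gamma\le\ell/t$ we have $\theta_\gamma\ge1-\ell^{-6}$, and hence
$$S:=\int_{(0,\ell/t]}\psi\,d\nu\ge s(t)/4\ge1/(4G).$$
For these widths, (10) and (12) show that $\sum_ic_ie^{\theta_\gamma\Phi(x_i)}$ differs from $Z(\theta_\gamma)$ by at most $C(a\ell^dN+\ell)$. Since the block is noisy, (9) and (15) give
$$c\sqrt N\le C(a\ell^dN+\ell)+Cna\sigma^d/S\le C(a\ell^dN+\ell).$$
But $a\ell^d\sqrt N\le C/\ell$ and $\ell=o(\sqrt N)$, a contradiction.

*Step 2: $A(\nu)\le\ell^\kappa\varepsilon_1$, where $\kappa:=26\alpha+20d+12$.* Suppose not. Then there is a $t_0\ge1$ such that $G_*:=\min\{1/s(t_0),t_0^d\}$ satisfies
$$t_0^{-2\alpha}\min\{G_*,G_*^{2/p}\}>\ell^\kappa\varepsilon_1.$$
In particular $t_0\le n^C$ and $G:=G_*/\ell\ge1/n$. Let $h:=\ell^{-10}/t_0$, and let $t$ be the power of two in $[\ell^3/h,2\ell^3/h)$. Lemma 5.2 provides a cube $Q'$ of side at least $\ell^5h$ on which $f^*(x)=a\cos(tx^{(1)})$. With $\mu:=\min\{1,G\}$, we have
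$$\mathrm P_X(Q')\ge c\ell^{-5d}\mu,\qquad a^2\mu\ge\ell^{20d}\varepsilon_1.$$

We check the conditions of Lemma 5.3. By (8), $\eta\le Gs(t_0)\le1/\ell$. For $t'\ge t_0$ we have $s(t')\le1/G$, and therefore $s(t')\le\min\{1,s(t')\}/\mu$. Step 1 and (8) now give $w\le C\ell\varepsilon_1/\mu\le a^2\ell^{-2}$.

Next, let $F:=\{x\in Q':|f-f^*|>a/10\}$. On $F$ we also have $|\widehat f-f^*|>a/10$, so
$$\operatorname{vol}(F)/\operatorname{vol}(Q')\le C\varepsilon/(a^2\mathrm P_X(Q'))\le C\ell^{-15d}.$$
Packing $Q'$ with cubes of side $(1+2\ell^3)h$, we find a cube $I$ of side $h$ with $I^+\subset Q'$ and $\operatorname{vol}(F\cap I^+)\le\ell^{-5d}h^d$. Lemma 5.3 gives $|v|\le a/10$ on $I$. By (T), some polynomial $\Pi$ of degree at most $\ell^2$ then satisfies $|\Pi-f^*|\le a/4$ on $I\setminus F$.

By Fubini's theorem, some segment crossing $I$ in the first coordinate direction meets $F$ in a set of length at most $\ell^{-5}h$. This segment contains at least $\ell^3/4$ intervals of length $2\pi/(3t)>\ell^{-3}h$ on which, alternately, $f^*\ge a/2$ and $f^*\le-a/2$. Each of them contains a point outside $F$. So $\Pi$ changes sign more than $\ell^2$ times on the segment, a contradiction. □

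### 5.4 Proofs related to Gaussian and Matérn kernels

For given $m$ we put
$$T:=n^{1/(2\alpha_m+d)},\qquad t_1:=T,\qquad t_{j+1}:=t_jT^{q^{m-j}}\quad(1\le j\le m).$$
Then $T^d/n=T^{-2\alpha_m}$ and $t_{m+1}=Tt_m$. Comparing exponents shows
$$t_j^{-\alpha}(t_{j+1}/T)^{d/p}=T^{-\alpha_m},\qquad1\le j\le m.\tag{16}$$

We also record what $\varepsilon:=E_n(\nu)<1$ implies. Let $R:=(n\varepsilon)^{1/d}\ge1$ and $t_*:=\varepsilon^{-1/(2\alpha(1-q))}\le n^C$. The bounds $V_n(\nu)\le\varepsilon$ and $A(\nu)\le\varepsilon$ give
$$\begin{gathered}s(1)\ge1/\varepsilon,\qquad s(t)\le(R/t)^d\quad(t>R),\\ s(t)\ge s_*(t):=(\varepsilon t^{2\alpha})^{-p/2}\ge t_*^{-d}\quad(R<t<t_*).\end{gathered}\tag{17}$$

**Proof of Theorem 4.1.** For the upper bound we may assume $m\le\lceil\ell\rceil$, since further widths change the asserted rate only by a constant factor. Let $\nu$ have mass $n$ at $1/t_1$ and mass $T^d$ at each of $1/t_2,\dots,1/t_m$, with all these numbers rounded to powers of two. Since $t_m\le T^{1/(1-q)}$, we have $\nu\in\mathcal M_n$.

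The first atom contributes at most $C\ell^{d/2}T^d$ to $nV_n(\nu)$, and each other atom at most $CT^d$. To bound $A(\nu)$, we distinguish three ranges.

- For $t\le t_1$ we have $s(t)\ge cT^{2\alpha_m}$ and use the first term of the minimum.
- For $t_j\le t\le t_{j+1}$ with $j<m$, we have $s(t)\ge c(T/t_{j+1})^d$ and use the second term.
- For $t\ge t_m$ we use the third term.

By (16), each range gives the bound $CT^{-2\alpha_m}$. Hence $E_n(\nu)\le\ell^CT^{-2\alpha_m}$.

For the lower bound, let $\nu\in\mathcal M_n$ have $m$ widths and $\varepsilon:=E_n(\nu)<1$. For $u>R$, the atoms with $1/\gamma\ge u$ contribute at most $e^{1/4}s(u)\le e^{1/4}(R/u)^d$ to any value of $s$. Since $s(1)>1$, some atom satisfies $1/\gamma<u_1:=3R$.

Suppose that $u_j\ge u_1$ has been defined and that $\ell u_j<t_*$. Put
$$u_{j+1}:=3R\,s_*(\ell u_j)^{-1/d}\ge3R.$$
The atoms with $1/\gamma\ge u_{j+1}$ contribute less than $s_*(\ell u_j)/2$ to $s(\ell u_j)$. Those with $1/\gamma<u_j$ contribute a negligible amount. By (17), there must be an atom with $u_j\le1/\gamma<u_{j+1}$.

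As there are at most $m$ atoms, the construction stops with $\ell u_j\ge t_*$ for some $j\le m$. In terms of $z_k:=t_*/(\ell u_k)$, the recursion reads $z_k=(3\ell R\,z_{k+1})^q$. From $z_j\le1$ we obtain
$$t_*=3\ell R\,z_1\le(3\ell R)^{1+q+\dots+q^{m-1}}.$$
This means $\varepsilon\ge(3\ell R)^{-2\alpha_m}$. Inserting $R^d=n\varepsilon$ gives $\varepsilon\ge(3\ell)^{-d}n^{-2\alpha_m/(2\alpha_m+d)}$. □

**Proof of Theorem 4.3.** Constants may now depend on $m$. Fix disjoint closed cubes $W,W'\subset X$ and put
$$a:=\ell^{-3\alpha-3d}T^{-\alpha_m},\qquad\delta:=\ell^5/T,\qquad k:=\lceil T\rceil,\qquad\delta_j:=c/t_{j+1}\quad(0\le j\le m).$$
Let $\mathrm P_X$ be the average of the uniform distributions on the following $m+3$ finite sets:

- the grid $\Gamma:=W'\cap\delta\mathbb Z^d$, which has $M\asymp\delta^{-d}$ points;
- the tensor grid of $(k+1)^d$ Chebyshev nodes of $W$;
- for each $0\le j\le m$, a cubic grid $\Gamma_j$ of $k^d$ points with spacing $\delta_j$.

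For small $c$ we can place the $\Gamma_j$ so that their doubled convex hulls are disjoint and lie in the middle half of $W$. Using smooth cut-offs supported in these doubled hulls, we let $f^*=a$ on $\Gamma_0$ and $f^*(x)=a\cos(\ell^3x^{(1)}/\delta_{j-1})$ on $\Gamma_j$ for $j\ge1$. Then $|f^*|\le a$. By (13) and (16), the Besov norm of $f^*$ tends to zero, so $\mathrm P\in\mathcal P$. There are at most $CT^d$ atoms, each of mass at least $cT^{-d}$.

With probability at least $1-n^{-2}$, the following three statements hold.

- The bounds of Lemma 5.1 are valid. In particular, every atom is sampled.
- At least $cM$ points $z\in\Gamma$ satisfy $|\sum_{x_i=z}\zeta_i|\ge c\sqrt{n/M}$. This follows as in Lemma 5.4.
- We have $\mathcal R_{L,\mathrm D}(0)-\mathcal R_{L,\mathrm D}(f^*)\le Ca^2$, by (4) and Hoeffding's inequality.

On this event, suppose that some $\nu$ with $m$ widths satisfies $\operatorname{err}(\nu)\le a^2\ell^{-2}$. Write $\nu_\gamma$ for its weights and $f=\sum_\gamma f_\gamma$ for the corresponding decomposition of (9). With $H_\gamma$ the RKHS of $k_\gamma$, we have
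$$\|f\|^2_{H_\nu}=\sum_\gamma\|f_\gamma\|^2_{H_\gamma}/\nu_\gamma\le1.$$

*Step 1: narrow components are small.* Optimality of $f$, convexity of $L$, (12) and the Cauchy–Schwarz inequality give
$$\|f\|^2_{H_\nu}\le\mathcal R_{L,\mathrm D}(0)-\mathcal R_{L,\mathrm D}(\widehat f)\le Ca^2+\frac2n\sum_i\zeta_i(\widehat f-f^*)(x_i)\le Ca\sqrt{\frac{T^d}{n\ell}}.$$
We have $|f|\le a$ at all but $o(M)$ points of $\Gamma$, and $a\sqrt{n/M}\to0$. Hence (10) and (12) show that at least $cM$ points $z\in\Gamma$ satisfy
$$\Big|\sum_{x_i=z}c_i\Big|\ge c\sqrt{n/M}.\tag{18}$$

For $\gamma\le\delta_0$, the value of $k_\gamma$ between a point of $\Gamma$ and any other atom is negligible. Therefore $\sum_{i,i'}c_ic_{i'}k_\gamma(x_i,x_{i'})\ge cn$, which gives $\nu_\gamma\le Cn\|f\|^2_{H_\nu}$. For $\gamma\le\delta_j$, the Gram matrix of $k_\gamma$ on $\Gamma_j$ has bounded row sums. Thus
$$k^{-d}\sum_{z\in\Gamma_j}f_\gamma(z)^2\le CT^{-d}\nu_\gamma\|f\|^2_{H_\nu}\le CnT^{-d}\|f\|^4_{H_\nu}\le Ca^2/\ell.\tag{19}$$

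*Step 2: a bound for all components.* Fix a point $z$ satisfying (18), and let $K:=\lceil\ell^2/\delta\rceil$. Then $k\ge\ell^2K$ and $\delta_0\le1/K$. With the Chebyshev polynomial $\mathcal T_K$, we use the classical needle polynomial
$$\Pi(x):=\frac{\mathcal T_K(1+\delta^2/2-|x-z|^2/2)}{\mathcal T_K(1+\delta^2/2)}=\sum_{l=0}^Kb_l|x-z|^{2l}.$$
It equals $1$ at $z$, and at all other atoms it is bounded by the negligible number $2e^{-K\delta/2}$. All zeros of $\mathcal T_K$ lie in $(-1,1)$, so $\mathcal T_K^{(l)}/\mathcal T_K$ is non-increasing on $[1,\infty)$. Together with $\mathcal T_K^{(l)}(1)\le K^{2l}/(2l-1)!!$, this gives $|b_l|\le K^{2l}/(2l)!$.

By [14, Section 4.4], for a multi-index $\mathbf j$ the function $(x-z)^{\mathbf j}k_\gamma(x,z)$ has squared $H_\gamma$-norm $(\gamma^2/2)^{|\mathbf j|}\mathbf j!$. Expanding $|x-z|^{2l}$ into $d^l$ monomials, we see that $g:=\Pi\,k_\gamma(\cdot,z)$ satisfies
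$$\|g\|_{H_\gamma}\le\sum_{l=0}^K\frac{(dK^2\gamma^2)^l}{l!}\le\Psi(\gamma):=\min\big\{e^{dK^2\gamma^2},(1+dK^2\gamma^2)^K\big\}.$$
By (18), $|\sum_ic_ig(x_i)|\ge1$. Hence $\nu_\gamma/n\le|\langle f_\gamma,g\rangle_{H_\gamma}|\le\sqrt{\nu_\gamma}\,\Psi(\gamma)$, and so $\|f_\gamma\|_{H_\gamma}\le\sqrt{\nu_\gamma}\le n\Psi(\gamma)$. The reproducing property of the complex Gaussian kernel [14, Section 4.4] now gives
$$|f_\gamma(x+\mathrm iy)|\le n\Psi(\gamma)e^{2|y|^2/\gamma^2}.\tag{20}$$

*Step 3: wide components are locally polynomials.* If an entire function is bounded by $B$ whenever all imaginary parts are at most $r$ in modulus, its Chebyshev coefficients on $[-1,1]^d$ are at most $2^dB(1+r)^{-|\mathbf j|}$. Truncation at coordinate degree $k$ therefore has error at most $CB(1+1/r)^d(1+r)^{-k}$. We apply this to $f_\gamma$, using (20).

- For $1/K<\gamma\le K^{-1/2}$ take $r=K\gamma^2$. Then $B\le ne^{3dK^2\gamma^2}$ and $(1+r)^{-k}\le e^{-\ell^2K^2\gamma^2/2}$.
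- For $\gamma>K^{-1/2}$ take $r=1+\gamma$. Then $B\le n(2+\gamma)^{C\ell K}$ and $(1+r)^{-k}\le(2+\gamma)^{-\ell^2K}$.

In both cases the error is negligible. So $\sum_{\gamma>1/K}f_\gamma$ differs negligibly on $X$ from a polynomial $\Pi_0$ of coordinate degree at most $k$.

The remaining $f_\gamma$ are bounded by $Cn$ on $\mathbb R^d$. We also have $|f(x_i)|\le Cn$, because $\mathcal R_{L,\mathrm D}(f)\le1$. Thus $|\Pi_0|\le Cn$ at the Chebyshev nodes. Their Lebesgue constant is at most $C\ell^d$, so $|\Pi_0|\le n^2$ on $W$. Bernstein's bound for the growth of polynomials on ellipses [3, Chapter 4], applied in each variable, gives $|\Pi_0|\le Cn^2$ within complex distance $C/k$ of the middle half of $W$.

For $1\le j\le m$, we can therefore apply (T) with $h=\delta_{j-1}$ to $\Pi_0$ and, by (20), to every $f_\gamma$ with $\delta_{j-1}<\gamma\le1/K$. Consequently, $u:=\sum_{\gamma>\delta_{j-1}}f_\gamma$ differs negligibly from a polynomial of degree at most $\ell^2$ on each cube of side $\delta_{j-1}$ centered in the middle half of $W$.

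*Step 4: counting widths.* Put $\delta_{-1}:=\infty$. One of the $m+1$ intervals $(\delta_j,\delta_{j-1}]$, $0\le j\le m$, contains no width of $\nu$. For this $j$, (19) and the bound on $\operatorname{err}(\nu)$ give $|u-f^*|\le a/5$ on all but a fraction $C/\ell$ of $\Gamma_j$. For $j=0$ this is impossible, since then $u=0$ and $f^*=a$.

For $j\ge1$, cut the grid lines in the first coordinate direction into runs of $\lfloor\delta_{j-1}/\delta_j\rfloor\le k$ consecutive points. The complete runs cover at least half of $\Gamma_j$, so one of them has at most a fraction $C/\ell$ of exceptional points. It covers at least $c\ell^3$ periods of $f^*$, and the number of grid points per period tends to infinity. In all but $o(\ell^3)$ of these periods, there are non-exceptional points with $f^*\ge a/2$ and with $f^*\le-a/2$. The polynomial from Step 3 then changes sign more than $\ell^2$ times along the run, a contradiction. Hence $\operatorname{err}(\nu)>a^2\ell^{-2}$. □

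**Proof of Theorem 4.4.** The function $(1+\gamma^2t^2)^{-\beta}$ is a constant multiple of $\int_0^\infty r^{\beta-1}e^{-r-r\gamma^2t^2}dr$. So $\nu$ is the image of $c\lambda^{-1}r^{\beta-d/2-1}e^{-r}dr$ under $r\mapsto2\gamma\sqrt r$. Its mass is $C/\lambda$, and $\nu((0,h))\le C\lambda^{-1}(h/\gamma)^{2\beta-d}$. Hence $\nu\in\mathcal M_n$ for large $b$.

For the upper bound, let now $T:=n^{1/(2\bar\alpha+d)}$, $\gamma:=1$ and $\lambda:=T^{-2\beta}$. Then $s(t)\asymp(T/t)^{2\beta}$ for $t\ge1$, so $V_n(\nu)\le CT^d/n=CT^{-2\bar\alpha}$. Put $T':=T^{2\beta/(2\beta-d)}$. In $A(\nu)$ we use the first term of the minimum on $[1,T]$, the second on $[T,T']$ and the third on $[T',\infty)$. Each resulting bound is a multiple of a power of $t$ and is largest at an endpoint. Therefore
$$A(\nu)\le C\max\big\{T^{-2\beta},\,T^{-2\alpha},\,(T')^{-2(\alpha-d/p)}\big\}=CT^{-2\bar\alpha}.$$

For the lower bound we may assume $\varepsilon:=E_n(\nu)\le2^{-\beta}$. By (17),
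$$\frac1\varepsilon\le\frac{s(1)}{s(2R)}=\Big(\frac{1+4\gamma^2R^2}{1+\gamma^2}\Big)^\beta.$$
This gives $\varepsilon\ge(2R)^{-2\beta}$ and $2\gamma R\ge1$. The latter inequality and $s(2R)\le1$ imply $s(t)\le(8R^2/t^2)^\beta$ for $t\ge2R$.

If $t_*>2R$, we let $t$ increase to $t_*$ in (17) and obtain $t_*\le CR^{2\beta/(2\beta-d)}$. If $t_*\le2R$, the same bound is trivial. Recall that $\varepsilon=t_*^{-2(\alpha-d/p)}$, and note that (6) is equivalent to $\varepsilon\ge R^{-2\alpha}$. Altogether $\varepsilon\ge cR^{-2\bar\alpha}$, and inserting $R^d=n\varepsilon$ completes the proof. □
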